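# Policy Iteration for Convex Stochastic Linear-Quadratic Problems: The Exact Contraction Factor and a Universal Geometric Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon stochastic linear-quadratic (LQ, for short) problems with deterministic coefficients, indefinite weights and an $n$-dimensional state. A merely convex cost is usually handled by adding $\varepsilon$ times the control energy and solving a Riccati equation for each $\varepsilon$. We prove that one step of policy iteration, which involves only linear equations, suffices for each reduction of $\varepsilon$ by a factor $1+1/(12n)$, whatever the coefficients and the horizon. Wherever an optimal control exists, the costs converge geometrically and the controls converge strongly. If the problem is weakly closed-loop solvable, the strategies converge to a weak closed-loop optimal strategy. An error $\delta$, relative to a bound on the Hessian times the optimal control energy, is reached in $O(n\log(1/\delta))$ steps. No preassigned sequence of perturbations lowers the order of either factor. The proof rests on an exact law for uniformly convex problems. If the homogeneous cost of a feedback, measured from a subsolution, is within a factor $\cosh^2\alpha$ of the optimum at every initial pair, then one step multiplies the optimality gap by at most $\tanh^2(2n\alpha)$. This constant is best possible for every $n$ and $\alpha$.

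**Keywords.** stochastic linear-quadratic optimal control, Riccati equation, policy iteration, open-loop solvability, weak closed-loop solvability.

**AMS subject classifications.** 49N10, 49M15, 49N35, 93E20.

## 1 Introduction

Let $W$ be a one-dimensional Brownian motion on a complete probability space, and let $\mathbb F$ be its augmented filtration. For an *initial pair* $(t,x)\in[0,T)\times\mathbb R^n$, consider the *state equation*

$$dX=(AX+Bu+b)\,ds+(CX+Du+\sigma)\,dW,\quad s\in[t,T];\qquad X(t)=x, \tag{1.1}$$

and the *cost functional*

$$J(t,x;u)=\mathbb E\Big\{\langle GX(T),X(T)\rangle+2\langle g,X(T)\rangle+\int_t^T\big[\ell(X,u)+2\langle q,X\rangle+2\langle\rho,u\rangle\big]ds\Big\},$$

where $\ell(x,u)=\langle Qx,x\rangle+2\langle Sx,u\rangle+\langle Ru,u\rangle$. The matrices are deterministic and, except for $G$, depend on time. The terms $b,\sigma,g,q,\rho$ may be random. Controls belong to $\mathcal U[t,T]=L^2_{\mathbb F}(t,T;\mathbb R^m)$, whose norm is written $\|\cdot\|$. No sign condition is placed on $G$, $Q$ or $R$.

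**Problem (SLQ).** Given $(t,x)$, minimize $J(t,x;u)$ over $u\in\mathcal U[t,T]$.

The infimum is denoted by $V(t,x)$. If it is attained, the problem is *open-loop solvable at* $(t,x)$. Setting $b,\sigma,g,q,\rho$ to zero gives the homogeneous Problem (SLQ)$^0$, with cost $J^0$.

Sun–Li–Yong [12] showed that uniform convexity of the cost yields a solution of the Riccati equation and an optimal feedback. For a merely convex cost they introduced Problem (SLQ)$_\varepsilon$, which has cost $J+\varepsilon\|u\|^2$ and value $V_\varepsilon$. Sun–Wang–Yong [13] proved that its minimizers converge strongly as $\varepsilon\to0$ exactly when Problem (SLQ) has a minimizer. To describe the limit of the feedbacks, they introduced *weak closed-loop strategies*, whose gains may blow up at $T$. Their construction calls for a family of nonlinear Riccati equations that degenerates in the limit.

The classical way of reducing a Riccati equation to linear equations is the *policy iteration* of Kleinman [8] and Wonham [16]. One computes the cost of the current feedback and then minimizes the resulting Hamiltonian. The following example shows what happens near a singular problem.

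**Example 1.1.** Let $dX=u\,ds$ on $[0,1]$ and $J=\mathbb E|X(1)|^2$. The control $u\equiv-x$ is optimal for $(0,x)$ and has energy $x^2$. Policy iteration cannot start from the zero gain, because the Hamiltonian is a nonzero linear function of $u$. For Problem (SLQ)$_\varepsilon$, one step from the zero gain gives the gain $-1/\varepsilon$, whereas the optimal gain is $-1/(\varepsilon+1-s)$. The resulting control has energy $x^2(1-e^{-2/\varepsilon})/(2\varepsilon)$, which is unbounded as $\varepsilon\to0$ if $x\ne0$.

This suggests lowering $\varepsilon$ gradually, and leads to the question: *How fast can $\varepsilon$ be sent to zero if only one step of policy iteration is made for each of its values?* One might expect the admissible speed to deteriorate as the gains blow up. We show that it does not, and that it depends on $n$ alone.

Suppose that $0\le J^0(0,0;u)\le\Lambda\|u\|^2$. Start from the zero strategy and make the $k$th step for Problem (SLQ)$_{\varepsilon_k}$, where

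$$\varepsilon_k=\frac{\Lambda}{\big(1+\frac1{12n}\big)^k-1}. \tag{1.2}$$

Under the integrability assumptions of [13], the resulting controls satisfy $J(t,x;u_k)\le V_{\varepsilon_k}(t,x)$ at every initial pair (Theorem 4.1). If an optimal control exists and $u^*$ is the one of least norm, then $u_k\to u^*$ strongly, and

$$J(t,x;u_k)-V(t,x)\le\delta\Lambda\|u^*\|^2\qquad\text{for all }k\ge13n\log(1+1/\delta). \tag{1.3}$$

If the problem is weakly closed-loop solvable, the strategies converge to a weak closed-loop optimal strategy (Theorem 5.1). Example 6.2 shows that, for any preassigned sequence $\varepsilon_k$, the number of steps must grow linearly in $n$ for fixed small $\delta$, and linearly in $\log(1/\delta)$ for $n=1$. We do not claim that the product is a lower bound. Throughout, the linear equations are assumed to be solved exactly.

The main tool is Theorem 3.2, which determines the exact worst case of one step for uniformly convex problems. For nonnegative weights it says that a feedback within a factor $\cosh^2\alpha$ of optimal for Problem (SLQ)$^0$, at all initial pairs, has its gap multiplied by at most $\tanh^2(2n\alpha)$. Example 6.1 shows that this constant cannot be lowered.

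The earlier rates known to us depend on the data. For discrete-time regulators, see Fazel–Ge–Kakade–Mesbahi [4] and Krauth–Tu–Recht [9]. Giegrich–Reisinger–Zhang [5] proved linear convergence of a policy gradient method for finite-horizon indefinite problems. They assume a strongly regular Riccati solution and use bounds on the gains and the state covariance, which are lost in Example 1.1 as $\varepsilon\to0$. Guo–Lancaster [6] analyzed Newton's method for certain critical algebraic Riccati equations, and [7] uses a homotopy to initialize policy iteration.

Two ideas are borrowed from other fields. Taking one Newton step per parameter value is the short-step principle of interior-point methods [11]. The proof of Proposition 3.4 adapts the Bellman function with a parameter of Nazarov–Pisier–Treil–Volberg [10] and Culiuc–Treil [2]. The latter combined it with polynomial extrapolation to prove the matrix-weighted Carleson embedding theorem.

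Section 2 fixes notation and describes the improvement step. Section 3 proves the contraction estimate, and Section 4 applies it to the perturbed problems. Section 5 treats convergence of the strategies. Section 6 contains the examples.

## 2 Preliminaries

Write $\mathbb S^n$ for the symmetric $n\times n$ matrices. The following assumptions, taken from [13], are in force throughout.

**(A1)** $A\in L^1$, $B,C\in L^2$ and $D\in L^\infty$ on $[0,T]$. Moreover, $b\in L^2_{\mathbb F}(\Omega;L^1(0,T;\mathbb R^n))$ and $\sigma\in L^2_{\mathbb F}(0,T;\mathbb R^n)$.

**(A2)** $G,Q,R$ are symmetric, and $Q\in L^1$, $S\in L^2$, $R\in L^\infty$ on $[0,T]$. Moreover, $g\in L^2_{\mathcal F_T}(\Omega;\mathbb R^n)$, $q\in L^2_{\mathbb F}(\Omega;L^1(0,T;\mathbb R^n))$ and $\rho\in\mathcal U[0,T]$.

By [14, Proposition 2.1], the linear forward and backward equations below are well posed, and $u\mapsto X$ is continuous into $L^2_{\mathbb F}(\Omega;C([t,T];\mathbb R^n))$. For $z\in\mathcal U[t,T]$, we always write $Z$ for the solution of the homogeneous state equation with control $z$ and $Z(t)=0$.

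**Definition 2.1** ([12, 13]). A *closed-loop strategy* on $[t,T]$ is a pair $(\Theta,v)\in L^2(t,T;\mathbb R^{m\times n})\times\mathcal U[t,T]$. Its *outcome* at $(t,x)$ is the control $u=\Theta X+v$ determined by (1.1). A *weak closed-loop strategy* need only have this integrability on $[t,T']$ for each $T'<T$, but its outcome must belong to $\mathcal U[t,T]$ for every $x$. A strategy of either kind is *optimal* if its outcome minimizes $J(t,x;\cdot)$ for every $x$. The problem is *(weakly) closed-loop solvable* if an optimal (weak) strategy exists for every $t$, and *open-loop solvable* if it is so at every initial pair.

For an absolutely continuous $Y:[0,T]\to\mathbb S^n$, define quadratic forms on $\mathbb R^n\times\mathbb R^m$ by

$$\mathcal DY(x,u)=\langle\dot Yx,x\rangle+2\langle Yx,Ax+Bu\rangle+\langle Y(Cx+Du),Cx+Du\rangle,\qquad \ell_Y=\ell+\mathcal DY.$$

Along a homogeneous trajectory, $\mathcal DY(X,u)$ is the drift of $\langle YX,X\rangle$. Hence

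$$J^0(t,x;u)=\langle Y(t)x,x\rangle+\mathbb E\langle[G-Y(T)]X(T),X(T)\rangle+\mathbb E\int_t^T\ell_Y(X,u)\,ds. \tag{2.1}$$

We call $Y$ a *subsolution* if $Y(T)\le G$ and $\ell_Y\ge0$ for almost every $s$. In that case $\langle Y(t)x,x\rangle\le J^0(t,x;u)$ for all $u$. If $G\ge0$ and $\ell\ge0$, then $Y=0$ is a subsolution.

The problem is *uniformly convex* if, for some $c>0$,

$$J^0(0,0;u)\ge c\|u\|^2,\qquad\forall u\in\mathcal U[0,T]. \tag{2.2}$$

We use the following result of [12]; see also [13, Theorem 2.7].

**Theorem 2.2.** *Under (2.2), the Riccati equation has a solution $P$ with $R+D^\top PD\ge cI$ a.e. That is, $P$ is absolutely continuous, $P(T)=G$, and for some $\hat\Theta\in L^2(0,T;\mathbb R^{m\times n})$,*

$$\ell_P(x,u)=\langle(R+D^\top PD)(u-\hat\Theta x),u-\hat\Theta x\rangle .$$

By (2.1), $\langle P(t)x,x\rangle$ is the value of Problem (SLQ)$^0$, and $P$ is the largest subsolution.

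We now describe one step of policy iteration under (2.2). Let $(\Theta,v)$ be a closed-loop strategy on $[0,T]$. Put $A_\Theta=A+B\Theta$ and $C_\Theta=C+D\Theta$, and solve the Lyapunov equation

$$\dot P_\Theta+P_\Theta A_\Theta+A_\Theta^\top P_\Theta+C_\Theta^\top P_\Theta C_\Theta+Q+S^\top\Theta+\Theta^\top S+\Theta^\top R\Theta=0,\qquad P_\Theta(T)=G. \tag{2.3}$$

This says that $\ell_{P_\Theta}(x,\Theta x)=0$. Thus $\langle P_\Theta(t)x,x\rangle$ is the homogeneous cost of $(\Theta,0)$, and $P_\Theta\ge P$. Set

$$K=R+D^\top P_\Theta D\ge cI,\qquad\Theta^+=-K^{-1}(B^\top P_\Theta+D^\top P_\Theta C+S),\qquad\Delta=\Theta^+-\Theta .$$

Next solve the linear backward equation

$$d\eta=-\big[A_\Theta^\top\eta+C_\Theta^\top(\zeta+P_\Theta\sigma)+P_\Theta b+q+\Theta^\top\rho-\Delta^\top Kv\big]ds+\zeta\,dW,\qquad\eta(T)=g, \tag{2.4}$$

and set

$$v^+=-K^{-1}(B^\top\eta+D^\top\zeta+D^\top P_\Theta\sigma+\rho).$$

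The closed-loop strategy $(\Theta^+,v^+)$ is the *improvement* of $(\Theta,v)$. It is unchanged if the cost is multiplied by a positive constant. The gain $\Theta^+$ does not depend on $v$ or on the nonhomogeneous terms.

We write $|y|_K^2=\langle Ky,y\rangle$ and $\|y\|_K^2=\mathbb E\int_t^T|y|_K^2ds$, with inner product $\langle\cdot,\cdot\rangle_K$.

**Lemma 2.3.** *Let (2.2) hold. Then*

$$\ell_{P_\Theta}(x,u)=|u-\Theta^+x|_K^2-|\Delta x|_K^2. \tag{2.5}$$

*If $u^\circ$ is the outcome of $(\Theta,v)$ at $(t,x)$, then for all $u,z\in\mathcal U[t,T]$,*

$$J(t,x;u)-J(t,x;u^\circ)=\|u-\Theta^+X-v^+\|_K^2-\|\Delta X+v^+-v\|_K^2, \tag{2.6}$$

$$J^0(t,0;z)=\|z-\Theta^+Z\|_K^2-\|\Delta Z\|_K^2. \tag{2.7}$$

*Proof.* The two sides of (2.5) differ by a term independent of $u$, and both vanish at $u=\Theta x$. This proves (2.5), and (2.7) follows from (2.1).

Apply Itô's formula to $\langle P_\Theta X,X\rangle+2\langle\eta,X\rangle$. Up to a constant independent of $u$, the cost $J(t,x;u)$ equals

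$$\mathbb E\int_t^T\big[\ell_{P_\Theta}(X,u)-2\langle Kv^+,u-\Theta X\rangle+2\langle Kv,\Delta X\rangle\big]ds.$$

By (2.5), the same is true of the right side of (2.6). Both sides of (2.6) vanish at $u=u^\circ$. ∎

## 3 The Contraction Factor of Policy Iteration

In this section the problem is uniformly convex. The constant $c$ of (2.2) will not appear in any estimate.

**Definition 3.1.** Let $\alpha>0$. A gain $\Theta\in L^2(0,T;\mathbb R^{m\times n})$ is *$\alpha$-optimal* if there is a subsolution $Y$ such that

$$P_\Theta-P\le\sinh^2\!\alpha\,(P-Y)\quad\text{on }[0,T]. \tag{3.1}$$

When $Y=0$, this reads $P_\Theta\le\cosh^2\!\alpha\;P$.

**Theorem 3.2.** *Let (A1)–(A2) and (2.2) hold, and let $\Theta$ be $\alpha$-optimal.*

(i) *For all $t$ and all $z\in\mathcal U[t,T]$,*

$$e^{-4n\alpha}J^0(t,0;z)\le\|z-\Theta Z\|_K^2\le e^{4n\alpha}J^0(t,0;z).$$

(ii) *For every $v$ and every $(t,x)$, the outcomes $u^\circ$ of $(\Theta,v)$ and $u^+$ of its improvement satisfy*

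$$J(t,x;u^+)-V(t,x)\le\tanh^2(2n\alpha)\,\big[J(t,x;u^\circ)-V(t,x)\big].$$

*For each $n\ge1$ and $\alpha>0$, all three constants are best possible.*

Part (i) says that completion of squares, which is exact for the optimal gain, survives for every nearly optimal gain. The optimality of the constants is proved in Example 6.1. For the inequalities we need two preparations, the first of Chebyshev type.

**Lemma 3.3.** *Let $\alpha>0$ and $\theta=\sinh^2\alpha$. Let $p$ be a polynomial of degree at most $n-1$ with coefficients in a normed space. If*

$$\|p(\lambda)\|\le\frac{(1+\theta\lambda)^n}{\sqrt{\lambda-1}},\qquad\forall\lambda>1,$$

*then $\|p(0)\|\le\sinh(2n\alpha)$.*

*Proof.* Define a real polynomial $p_*$ of degree at most $n-1$ by

$$p_*(1+y^2)=\frac{(\cosh\alpha+iy\sinh\alpha)^{2n}-(\cosh\alpha-iy\sinh\alpha)^{2n}}{2iy}.$$

Taking $y=i$ gives $p_*(0)=\sinh(2n\alpha)$.

Choose $0<y_1<\dots<y_n$ so that $\cosh\alpha+iy_j\sinh\alpha$ has argument $(2j-1)\pi/(4n)$, and put $\lambda_j=1+y_j^2$. The squared modulus of this number is $1+\theta\lambda_j$. Hence

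$$p_*(\lambda_j)=(-1)^{j-1}\frac{(1+\theta\lambda_j)^n}{\sqrt{\lambda_j-1}}.$$

The Lagrange coefficient $l_j=\prod_{r\ne j}\lambda_r/(\lambda_r-\lambda_j)$ also has sign $(-1)^{j-1}$. Therefore

$$\|p(0)\|=\Big\|\sum_jl_jp(\lambda_j)\Big\|\le\sum_jl_jp_*(\lambda_j)=p_*(0).\qquad∎$$

The next result turns the matrix inequality (3.1) into an estimate on the whole control space.

**Proposition 3.4.** *Under the assumptions of Theorem 3.2,*

$$\|\Delta Z\|_K^2\le\sinh^2(2n\alpha)\,J^0(t,0;z),\qquad\forall z\in\mathcal U[t,T]. \tag{3.2}$$

*Proof.* Put $\theta=\sinh^2\alpha$, $E=P_\Theta-P$ and $\Pi=P-Y$. Then $0\le E\le\theta\Pi$.

*Step 1: We may assume that $\Pi>0$ on $[0,T]$.*

For small $\kappa>0$, the problem with terminal weight $G-\kappa I$ is still uniformly convex. Its Riccati solution $\hat Y$ is a subsolution of the original problem. Let $\hat X$ be the homogeneous state generated by $\hat\Theta$ from $(t,x)$. The fundamental matrix of a linear SDE is invertible, so for $x\ne0$,

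$$\langle\hat Y(t)x,x\rangle\le\langle P(t)x,x\rangle-\kappa\,\mathbb E|\hat X(T)|^2<\langle P(t)x,x\rangle .$$

For $0<r<1$, the subsolution $(1-r)Y+r\hat Y$ lies strictly below $P$ and satisfies (3.1) with $\theta/(1-r)$ in place of $\theta$. It suffices to prove the estimate for this subsolution and let $r\to0$.

*Step 2: An estimate depending on a parameter.*

Fix $\lambda>1$. Let $\Gamma$ be the parallel sum [1] of $\Pi$ and $\lambda E$, defined by

$$\langle\Gamma x,x\rangle=\min_{x_1+x_2=x}\big[\langle\Pi x_1,x_1\rangle+\lambda\langle Ex_2,x_2\rangle\big]. \tag{3.3}$$

Explicitly, $\Gamma=\Pi-\Pi(\Pi+\lambda E)^{-1}\Pi$. This function is nonnegative and absolutely continuous. The minimum is attained at

$$x_2=N_\lambda x,\qquad N_\lambda=(I+\lambda\Pi^{-1}E)^{-1}.$$

For this decomposition,

$$\Gamma x=\Pi x_1=\lambda Ex_2,\qquad\langle\dot\Gamma x,x\rangle=\langle\dot\Pi x_1,x_1\rangle+\lambda\langle\dot Ex_2,x_2\rangle. \tag{3.4}$$

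Given $\xi=(x,u)$, put $\xi_2=(x_2,\Theta^+x_2)$ and $\xi_1=\xi-\xi_2$. Then

$$\mathcal D\Gamma(\xi)\le\mathcal D\Pi(\xi_1)+\lambda\,\mathcal DE(\xi_2). \tag{3.5}$$

Indeed, the time derivatives and the drift terms on the two sides agree by (3.4). For the diffusion term, apply (3.3) to the splitting of $Cx+Du$ induced by $\xi=\xi_1+\xi_2$.

Since $Y$ is a subsolution, $\mathcal D\Pi=\ell_P-\ell_Y\le\ell_P$. By (2.5),

$$\mathcal DE(\xi_2)=\ell_{P_\Theta}(\xi_2)-\ell_P(\xi_2)=-|\Delta x_2|_K^2-\ell_P(\xi_2).$$

Since $\ell_P$ is a nonnegative quadratic form,

$$\ell_P(\xi-\xi_2)\le\frac{\lambda}{\lambda-1}\ell_P(\xi)+\lambda\ell_P(\xi_2).$$

Inserting these three relations in (3.5), we obtain

$$\frac1\lambda\mathcal D\Gamma(x,u)\le\frac{\ell_P(x,u)}{\lambda-1}-|\Delta N_\lambda x|_K^2 .$$

Take $(x,u)=(Z(s),z(s))$, integrate, and take expectations. The left side becomes $\lambda^{-1}\mathbb E\langle\Gamma(T)Z(T),Z(T)\rangle\ge0$. By (2.1) with $Y=P$,

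$$\|\Delta N_\lambda Z\|_K^2\le\frac{J^0(t,0;z)}{\lambda-1},\qquad\forall\lambda>1. \tag{3.6}$$

*Step 3: Extrapolation to $\lambda=0$.*

Consider

$$p(\lambda)=\Delta\,\operatorname{adj}(I+\lambda\Pi^{-1}E)\,Z,$$

where $\operatorname{adj}$ denotes the adjugate matrix. This is a polynomial of degree at most $n-1$ with coefficients in $\mathcal U[t,T]$, and $p(0)=\Delta Z$. The eigenvalues of $\Pi^{-1}E$ lie in $[0,\theta]$. Thus, at every time and for $\lambda>1$,

$$0<\det(I+\lambda\Pi^{-1}E)\le(1+\theta\lambda)^n .$$

It follows from (3.6) that

$$\|p(\lambda)\|_K\le\frac{(1+\theta\lambda)^n}{\sqrt{\lambda-1}}\,J^0(t,0;z)^{1/2}.$$

Lemma 3.3 now gives (3.2). ∎

*Proof of Theorem 3.2 (i) and (ii).* For (i), we may assume that $J^0(t,0;z)=1$. By (3.2), $\|\Delta Z\|_K=\sinh\beta$ for some $\beta\in[0,2n\alpha]$. By (2.7), $\|z-\Theta^+Z\|_K=\cosh\beta$. Since $z-\Theta Z=(z-\Theta^+Z)+\Delta Z$, its norm lies between $e^{-\beta}$ and $e^\beta$. We also record that

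$$\|z-\Theta^+Z\|_K^2\le\cosh^2(2n\alpha)\,J^0(t,0;z). \tag{3.7}$$

For (ii), let $X^+$ be the state of $u^+$ and put $d=\Delta X^++v^+-v$. Identities (2.6) and (2.7) give

$$\begin{aligned}J(t,x;u^\circ)-J(t,x;u^+)&=\|d\|_K^2,\\ J(t,x;u^+)-J(t,x;u^++z)&=2\langle d,\Delta Z\rangle_K-J^0(t,0;z).\end{aligned} \tag{3.8}$$

By (3.2), the last expression is at most $\sinh^2(2n\alpha)\|d\|_K^2$. Taking the supremum over $z$ yields

$$J(t,x;u^+)-V(t,x)\le\sinh^2(2n\alpha)\big[J(t,x;u^\circ)-J(t,x;u^+)\big].$$

This is equivalent to (ii). ∎

**Remark 3.5.** Apply (ii) to Problem (SLQ)$^0$ with $v=0$. If $P_\Theta-P\le\theta(P-Y)$, then $P_{\Theta^+}-P\le4n^2\theta^2(P-Y)$. So policy iteration converges quadratically as soon as $\theta<1/(4n^2)$, for every uniformly convex problem.

## 4 Following the Perturbed Problems by Linear Equations

We now drop uniform convexity and assume only that, for some $\Lambda>0$,

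$$0\le J^0(0,0;u)\le\Lambda\|u\|^2,\qquad\forall u\in\mathcal U[0,T]. \tag{4.1}$$

The first inequality is necessary for open-loop solvability. The second holds for some $\Lambda$ by (A1)–(A2). Extending controls by zero shows that both inequalities hold for every initial time.

Let $\varepsilon_k$ be given by (1.2). Put $(\Theta_0,v_0)=(0,0)$. For $k\ge1$, let $(\Theta_k,v_k)$ be the improvement of $(\Theta_{k-1},v_{k-1})$ for Problem (SLQ)$_{\varepsilon_k}$. Thus step $k$ consists of solving (2.3) and (2.4) once, with $R+\varepsilon_kI$ in place of $R$. The strategies do not depend on the initial pair.

**Theorem 4.1.** *Let (A1)–(A2) and (4.1) hold. Fix $(t,x)$, and let $u_k$ be the outcome of $(\Theta_k,v_k)$. Then*

$$V(t,x)\le J(t,x;u_k)\le V_{\varepsilon_k}(t,x),\qquad k\ge1. \tag{4.2}$$

*In particular, $J(t,x;u_k)\to V(t,x)$, whether or not this value is finite. Moreover, the following are equivalent:*

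(i) *Problem (SLQ) is open-loop solvable at $(t,x)$;*

(ii) *$\{u_k\}$ is bounded in $\mathcal U[t,T]$;*

(iii) *$\{u_k\}$ converges strongly in $\mathcal U[t,T]$.*

*In this case the limit is the optimal control $u^*$ of least norm, and*

$$J(t,x;u_k)-V(t,x)\le\varepsilon_k\|u^*\|^2. \tag{4.3}$$

Since $\log(1+\frac1{12n})\ge\frac1{13n}$, estimate (4.3) implies (1.3).

*Proof.* Dividing the cost by $\Lambda$, we may assume that $\Lambda=1$.

*Step 1: The exact path.*

Write

$$J(t,x;u)=\langle Mu,u\rangle+2\langle f,u\rangle+J(t,x;0),$$

where $f\in\mathcal U[t,T]$ and $M$ is self-adjoint with $0\le M\le I$. For $\tau>-1$, consider the cost

$$\mathcal J_\tau(u)=\|u\|^2+\tau J(t,x;u).$$

It defines a uniformly convex LQ problem, whose Riccati solution we denote by $P^\tau$. For $\tau>0$ it is a multiple of the cost of Problem (SLQ)$_{1/\tau}$. Put

$$H_\tau=I+\tau M,\qquad\|z\|_\tau^2=\langle H_\tau z,z\rangle,\qquad y_\tau=H_\tau^{-1}f .$$

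The minimizer of $\mathcal J_\tau$ is $\bar u_\tau=-\tau y_\tau$, and

$$\mathcal J_\tau(u)-\min\mathcal J_\tau=\|u-\bar u_\tau\|_\tau^2 .$$

Since $M\bar u_\tau+f=y_\tau$, we have $H_{\tau'}(\bar u_\tau-\bar u_{\tau'})=(\tau'-\tau)y_\tau$. Therefore

$$\mathcal J_{\tau'}(\bar u_\tau)-\min\mathcal J_{\tau'}=\|\bar u_\tau-\bar u_{\tau'}\|_{\tau'}^2=(\tau'-\tau)^2\langle H_{\tau'}^{-1}y_\tau,y_\tau\rangle. \tag{4.4}$$

We measure the speed of the path by

$$w_\tau=(1+\tau)\langle H_\tau^{-1}y_\tau,y_\tau\rangle^{1/2}=(1+\tau)\langle H_\tau^{-3}f,f\rangle^{1/2}.$$

*Step 2: A subsolution.*

Let $\tau\ge0$ and $h=\frac56(1+\tau)$, so that $\tau-h>-1$. The weights of $\mathcal J_\tau$ are the averages of those of $\mathcal J_{\tau+h}$ and $\mathcal J_{\tau-h}$. Hence

$$Y^\tau=\tfrac12\big(P^{\tau+h}+P^{\tau-h}\big)$$

is a subsolution for $\mathcal J_\tau$. For the homogeneous problem, (4.4) and the convexity of $r\mapsto1/r$ give

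$$\langle(P^\tau-Y^\tau)(t)x,x\rangle=\frac{h^2}2\big\langle(H_{\tau+h}^{-1}+H_{\tau-h}^{-1})y_\tau,y_\tau\big\rangle\ge\frac{25}{36}w_\tau^2. \tag{4.5}$$

*Step 3: The iterates stay near the path.*

Put $\gamma=1/(12n)$ and $\tau_k=(1+\gamma)^k-1$. Then $\tau_0=0$, and $\tau_k=1/\varepsilon_k$ for $k\ge1$. We abbreviate the subscript $\tau_k$ to $k$. Since $(1+\tau)M\le H_\tau$,

$$H_{k-1}\le H_k\le(1+\gamma)H_{k-1}.$$

These operators commute, so

$$w_{k-1}\le\sqrt{1+\gamma}\,w_k,\qquad\|y_{k-1}\|\le(1+\gamma)\|y_k\|.$$

Let $d_k=\|u_k-\bar u_k\|_k$. We claim that

$$d_k\le\frac{w_k}{15n},\qquad d_k\le\frac12\|\bar u_k\|. \tag{4.6}$$

We prove this by induction, simultaneously for all initial pairs and for both Problem (SLQ) and Problem (SLQ)$^0$. The two problems generate the same gains, and the second generates $v_k=0$.

For $k=0$ we have $u_0=\bar u_0=0$. Suppose that (4.6) holds for $k-1$, and let $c_k=\|u_{k-1}-\bar u_k\|_k$. By (4.4) and the triangle inequality,

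$$c_k\le\sqrt{1+\gamma}\,d_{k-1}+\gamma w_{k-1}.$$

The first induction hypothesis gives

$$c_k\le(1+\gamma)\Big(\frac1{15n}+\frac1{12n}\Big)w_k\le\frac{w_k}{6n}. \tag{4.7}$$

The second gives $\sqrt{1+\gamma}\,d_{k-1}\le\tau_{k-1}\|y_{k-1}\|$. Also, $\gamma w_{k-1}\le(\tau_k-\tau_{k-1})\|y_{k-1}\|$. Hence

$$c_k\le\tau_k\|y_{k-1}\|\le\frac{13}{12}\|\bar u_k\|. \tag{4.8}$$

Let $P_{\Theta_{k-1}}$ solve (2.3) for the cost $\mathcal J_{\tau_k}$. For the homogeneous problem,

$$c_k^2=\langle(P_{\Theta_{k-1}}-P^{\tau_k})(t)x,x\rangle .$$

Comparing (4.5) and (4.7) at every $(t,x)$, we find

$$P_{\Theta_{k-1}}-P^{\tau_k}\le\frac1{25n^2}\big(P^{\tau_k}-Y^{\tau_k}\big).$$

So $\Theta_{k-1}$ is $\alpha$-optimal for $\mathcal J_{\tau_k}$, with $\sinh\alpha=1/(5n)$. In particular, $2n\alpha\le2/5$. Theorem 3.2(ii) now gives $d_k\le\frac25c_k$ for both problems. Together with (4.7) and (4.8), this proves (4.6).

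*Step 4: Conclusion.*

By (4.6), $\|u_k\|\ge\|\bar u_k\|-d_k\ge d_k$. Consequently,

$$J(t,x;u_k)=V_{\varepsilon_k}(t,x)+\varepsilon_k\big(d_k^2-\|u_k\|^2\big)\le V_{\varepsilon_k}(t,x).$$

This proves (4.2). For every $u$ we have $V_\varepsilon(t,x)\le J(t,x;u)+\varepsilon\|u\|^2$. This gives the convergence of the costs, and also (4.3) when $u^*$ exists.

Clearly (iii) implies (ii). Under (ii), any weak cluster point of $\{u_k\}$ is optimal, because $J(t,x;\cdot)$ is convex and continuous. Thus (i) holds.

Finally, assume (i). Then $f=-Mu^*$ and $u^*\perp\ker M$. By the spectral theorem, $H_\tau^{-1}u^*\to0$ as $\tau\to\infty$. Hence

$$\bar u_\tau=u^*-H_\tau^{-1}u^*\to u^*,\qquad w_\tau^2\le\langle H_\tau^{-1}u^*,u^*\rangle\to0.$$

By (4.6), $d_k\to0$, and so $u_k\to u^*$. ∎

## 5 Weak Closed-Loop Optimal Strategies

We turn from the controls to the strategies. Theorem 4.4 of [13] asserts that open-loop solvability alone implies weak closed-loop solvability. Example 6.3 shows that a further condition is needed, so we do not use that assertion. The gains $\Theta_k$ supply the exact condition.

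**Theorem 5.1.** *Let (A1)–(A2) and (4.1) hold.*

(i) *Suppose that Problem (SLQ) is open-loop solvable at $(t,x)$, and let $X^*$ be the state of $u^*$. Then $\Theta_kX^*+v_k\to u^*$ in $\mathcal U[t,T]$.*

(ii) *Problem (SLQ) is weakly closed-loop solvable if and only if it is open-loop solvable and $\{\Theta_k\}$ is bounded in $L^2(0,T')$ for every $T'<T$. In this case $(\Theta_k,v_k)$ converges in $L^2(0,T')\times L^2_{\mathbb F}(0,T')$ for every $T'<T$. The limit is a weak closed-loop optimal strategy on every $[t,T)$, with outcome $u^*$.*

(iii) *The same statements hold for closed-loop solvability and closed-loop strategies, with $T'=T$.*

*Proof.* We keep the notation of Section 4. Let $\tilde u$ be any optimal control at $(t,x)$, with state $\tilde X$. Since $J(t,x;\tilde u)\le J(t,x;\bar u_k)$,

$$\|\tilde u-\bar u_k\|_k^2=\mathcal J_{\tau_k}(\tilde u)-\mathcal J_{\tau_k}(\bar u_k)\le\|\tilde u\|^2-\|\bar u_k\|^2 .$$

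Apply (3.7) to the cost $\mathcal J_{\tau_k}$ and the gain $\Theta_{k-1}$, with $z=\tilde u-u_k$. Here $K\ge I$ and $\cosh(2n\alpha)<2$. We obtain

$$\|\tilde u-\Theta_k\tilde X-v_k\|\le2\big(\|\tilde u\|^2-\|\bar u_k\|^2\big)^{1/2}+2d_k. \tag{5.1}$$

The right side is bounded in $k$. It tends to zero if $\tilde u=u^*$, which proves (i).

Suppose that the problem is weakly closed-loop solvable. Then it is open-loop solvable. Let $(\tilde\Theta,\tilde v)$ be optimal on $[0,T)$, and let $\tilde\Phi$ be the fundamental matrix of its homogeneous closed-loop equation. Apply (5.1) to the outcomes at $(0,x)$ and $(0,0)$ and subtract. This shows that $(\tilde\Theta-\Theta_k)\tilde\Phi$ is bounded in $L^2_{\mathbb F}(0,T)$.

The matrix $\mathbb E\tilde\Phi$ solves the linear ODE with coefficient $A+B\tilde\Theta$, so it has a bounded inverse on $[0,T']$. Therefore

$$\tilde\Theta-\Theta_k=\mathbb E\big[(\tilde\Theta-\Theta_k)\tilde\Phi\big](\mathbb E\tilde\Phi)^{-1}$$

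is bounded in $L^2(0,T')$.

Conversely, assume open-loop solvability and the stated bounds. Let $\Phi_k$ be the fundamental matrix for $\Theta_k$, with $\Phi_k(0)=I$. The columns of $U_k=\Theta_k\Phi_k$ are differences of outcomes. By Theorem 4.1, $U_k$ converges in $L^2_{\mathbb F}(0,T)$. Hence $\mathbb E\Phi_k$ converges uniformly.

By Gronwall's inequality and the bound on $\Theta_k$, the inverses $(\mathbb E\Phi_k)^{-1}$ are uniformly bounded on $[0,T']$. They therefore converge uniformly there. As in [13], write

$$\Theta_k=(\mathbb EU_k)(\mathbb E\Phi_k)^{-1}.$$

This shows that $\Theta_k$ converges in $L^2(0,T')$ to some $\Theta^*$.

At each initial pair, the states $X_k$ converge to $X^*$ in $L^2_{\mathbb F}(\Omega;C([t,T];\mathbb R^n))$. Using the pair $(0,0)$, we see that $v_k=u_k-\Theta_kX_k$ converges in $L^2_{\mathbb F}(0,T')$ to some $v^*$. Passing to the limit at an arbitrary pair gives

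$$u^*=\Theta^*X^*+v^*\quad\text{a.e. on }[t,T),\text{ a.s.}$$

The closed-loop equation has a unique solution on each $[t,T']$. Thus the outcome of $(\Theta^*,v^*)$ is $u^*$, which proves (ii). The same argument with $T'=T$ proves (iii). ∎

## 6 Examples

In all three examples, $C$, $D$ and the nonhomogeneous terms vanish. The first completes the proof of Theorem 3.2.

**Example 6.1 (The constants in Theorem 3.2 are best possible).** We use widely separated time scales, a device familiar from sharp error bounds in model reduction (cf. [3]). Fix $0<\beta<\alpha$, and let $r=e^{2\beta}$ or $r=e^{-2\beta}$. Put $a_j=N^j$ for $1\le j\le n$, and define

$$\mathcal C_\lambda=\Big(\frac{2\sqrt{\lambda a_ia_j}}{a_i+\lambda a_j}\Big)_{i,j=1}^n,\qquad\lambda>0.$$

As $N\to\infty$, we have $\mathcal C_1\to I$ and $\mathcal C_r\to I/\cosh\beta$. For large $N$, take $m=1$ and

$$A=\operatorname{diag}(a_j),\quad B=(\sqrt{2a_j})_j,\quad Q=0,\quad S=0,\quad R=1,\quad G=\mathcal C_1^{-1}.$$

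Since $A\mathcal C_1+\mathcal C_1A=BB^\top$, the Riccati solution is $P\equiv G$. The optimal gain $\hat\Theta=-B^\top G$ satisfies $A+B\hat\Theta=-\mathcal C_1A\mathcal C_1^{-1}$. By controllability, there is a constant gain $\Theta$ for which $A+B\Theta$ has eigenvalues $-ra_j$.

We first check that $\Theta$ is $\alpha$-optimal. Continue its trajectory from $(t,x)$ to $[t,\infty)$. The control has the form

$$u(s)=\sum_j\xi_j\sqrt{2ra_j}\,e^{-ra_j(s-t)} .$$

Because the state tends to zero, the variation of constants formula gives $x=-\mathcal C_r\xi$. Moreover,

$$\frac d{ds}\langle GX,X\rangle+u^2=|u-\hat\Theta X|^2,$$

so $\langle GX(T),X(T)\rangle\le\int_T^\infty u^2ds$. Thus

$$\langle P_\Theta(t)x,x\rangle\le\int_t^\infty u^2ds=\langle\mathcal C_1\mathcal C_r^{-1}x,\mathcal C_r^{-1}x\rangle .$$

The last form tends to $\cosh^2\!\beta\,|x|^2$, while $P\to I$. We can therefore fix $N$ so that $P_\Theta\le\cosh^2\!\alpha\;P$ for every horizon $T$.

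Take $t=0$ and define $z$ by $z-\hat\Theta Z\equiv T^{-1/2}$. Then $J^0(0,0;z)=1$. The function $T^{1/2}(z-\Theta Z)(s)$ does not depend on $T$. As $s\to\infty$, it tends to

$$1+(\Theta-\hat\Theta)(A+B\hat\Theta)^{-1}B=\frac{\det(A+B\Theta)}{\det(A+B\hat\Theta)}=r^n .$$

Hence $\|z-\Theta Z\|\to e^{\pm2n\beta}$ as $T\to\infty$. Since $K=1$ and $\beta<\alpha$ is arbitrary, both constants in (i) are best possible.

For (ii), take $r=e^{2\beta}$ and put $\kappa=\|\Delta Z\|$. By (2.7), $\|z-\Theta Z\|\le\sqrt{1+\kappa^2}+\kappa$. Therefore

$$\liminf_{T\to\infty}\kappa\ge\sinh(2n\beta).$$

We show that, at the initial pair $(0,0)$, the process $d$ in (3.8) can be prescribed by choosing $v$. The operators $Fu=u-\Theta X$ and $F_+u=u-\Theta^+X$ are invertible on $\mathcal U[0,T]$. So is the operator $M$ with $J(0,0;u)=\langle Mu,u\rangle$. Differentiating (2.6) at $u^\circ=F^{-1}v$ gives

$$Mu^\circ=F^*F_+(u^\circ-u^+).$$

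Since $d=F(u^+-u^\circ)$, we get

$$d=-FF_+^{-1}(F^*)^{-1}MF^{-1}v .$$

Choose $v$ so that $d=\Delta Z$. Using the perturbation $\kappa^2z$ in (3.8), we find

$$J(0,0;u^\circ)-J(0,0;u^+)=\kappa^2,\qquad J(0,0;u^+)-V(0,0)\ge\kappa^4 .$$

The ratio of the new gap to the old one is thus at least $\kappa^2/(1+\kappa^2)$. Letting $T\to\infty$ and then $\beta\to\alpha$ shows that $\tanh^2(2n\alpha)$ cannot be lowered.

**Example 6.2 (Both factors in (1.3) are needed).** Let $\Lambda>0$ and $\varepsilon_1,\dots,\varepsilon_k>0$ be arbitrary, and run the iteration of Section 4 with these parameters. We construct uniformly convex problems satisfying (4.1), and initial states $x$, for which

$$J(0,x;u_k)-V(0,x)>\delta\Lambda\|u^*\|^2 \tag{6.1}$$

in each of the following cases:

- (a) $n=1$ and $\delta=2^{-2k-3}$;
- (b) $n$ is even, $k\le n/6$ and $\delta=2^{-10}$.

Since the $\varepsilon_j$ are arbitrary, scaling allows us to use any convenient $\Lambda$.

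Take a constant, controllable, single-input pair $(A,B)$ over $\mathbb R$ or $\mathbb C$. A complex system is regarded as a real one of twice the dimension; by uniqueness in (2.3), the iteration preserves complex linearity. Suppose that $A$ and $A+B\hat\Theta$ are stable, and let

$$J=\mathbb E\int_t^T|u-\hat\Theta X|^2ds,\qquad\chi_\Theta(\lambda)=\det(\lambda I-A-B\Theta).$$

Then $V=0$. The map $z\mapsto z-\hat\Theta Z$ has transfer function $\chi_{\hat\Theta}/\chi_0$, and both it and its inverse are causal and stable. So bounds $c\le|\chi_{\hat\Theta}/\chi_0|^2\le\Lambda$ on the imaginary axis give (2.2) and (4.1) for every $T\le\infty$.

First consider the stationary iteration, in which (2.3) is replaced by the algebraic Lyapunov equation. Let $\Theta$ be stabilizing. In (2.5), put $u=1$ and $x=(i\omega I-A)^{-1}B$. Then $\mathcal DP_\Theta(x,u)=0$ and the running cost is nonnegative. Hence $|\chi_{\Theta^+}|\ge|\chi_{\Theta^+}-\chi_\Theta|$ on the imaginary axis. By the minimum principle,

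$$\operatorname{Re}\frac{\chi_{\Theta^+}(\lambda)}{\chi_\Theta(\lambda)}\ge\frac12,\qquad\operatorname{Re}\lambda\ge0. \tag{6.2}$$

In particular, $\Theta^+$ is stabilizing. This positivity argument goes back to Wilson [15].

It suffices to prove (6.1) for the stationary iteration with $T=\infty$. Indeed, the finite-horizon gains are functions of $T-s$, and they converge to the stationary gains as $T-s\to\infty$. This follows by induction: in reversed time, (2.3) is a linear ODE whose coefficients and forcing converge to those of an exponentially stable constant equation. The trajectories then converge on bounded intervals as $T\to\infty$, and Fatou's lemma gives (6.1) for large finite $T$.

*Case (a).* Take $A=-1$, $B=1$ and $\hat\Theta=1-a$, where $a=2^{-k-1}$. We may take $\Lambda=1$. By (6.2) at $\lambda=0$, the closed-loop eigenvalue $-p$ after $k$ steps satisfies $p\ge2^{-k}=2a$. For $x=1$, the cost is

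$$\frac{(p-a)^2}{2p}\ge\frac a4,$$

while $\|u^*\|^2<1/(2a)$. This gives (6.1) with $\delta=a^2/2$.

*Case (b).* Work in $\mathbb C^\nu$, where $\nu=n/2$. Let $\mu=e^{i\pi/6}$ and $a_j=N^j$. Give $A$ the eigenvalues $-a_j\bar\mu$, and $A+B\hat\Theta$ the eigenvalues $-a_j\mu$. Then

$$\Big|\frac{\chi_{\hat\Theta}(i\omega)}{\chi_0(i\omega)}\Big|^2=\prod_{j=1}^\nu\frac{\omega^2+a_j^2+a_j\omega}{\omega^2+a_j^2-a_j\omega}.$$

Each factor lies in $[1/3,3]$ and tends to $1$ as $|\omega|/a_j$ tends to $0$ or $\infty$. For large $N$, we may thus take $c=1/4$ and $\Lambda=4$.

Let $-p_1,\dots,-p_\nu$ be the closed-loop eigenvalues of an iterate. Follow the argument of the quotient in (6.2) along the real axis from $+\infty$ to $0$. This shows that one step changes $\sum_l\arg p_l$ by less than $\pi/2$. Initially the sum is $-\nu\pi/6$. After $k\le\nu/3$ steps it is still nonpositive, so we may assume that $\arg p_1\le0$.

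Let $\varrho(\lambda,p)=|\lambda-p|/|\lambda+\bar p|$ be the pseudo-hyperbolic distance in the right half-plane. The point of $\{\arg p\le0\}$ nearest to $a_j\mu$ is $a_j$. Hence

$$\varrho(a_j\mu,p_1)\ge\tan(\pi/12)>1/4\qquad\text{for every }j.$$

For large $N$, the $\nu$ discs $\{p:\varrho(a_j\mu,p)<2^{-1/\nu}\}$ are disjoint. One of them contains none of $p_2,\dots,p_\nu$. For its centre $\lambda=a_j\mu$,

$$\prod_l\varrho(\lambda,p_l)>1/8 .$$

Let $x$ be an eigenvector of $A+B\hat\Theta$ for $-\lambda$. Then $u^*(s)=e^{-\lambda s}\hat\Theta x$. This is nonzero, since $-\lambda$ is not an eigenvalue of $A$. The control $u_k$ lies in the span of the functions $e^{-p_ls}$, with the usual polynomial factors at repeated eigenvalues. By the classical Müntz–Szász distance formula, the $L^2(0,\infty)$ distance from $u^*$ to this span is $\|u^*\|\prod_l\varrho(\lambda,p_l)$. Therefore

$$J(0,x;u_k)\ge\tfrac14\|u_k-u^*\|^2>2^{-8}\|u^*\|^2=2^{-10}\Lambda\|u^*\|^2 .$$

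**Example 6.3 (The bound in Theorem 5.1(ii) cannot be omitted).** Let $T=1$ and

$$dX=\mathbf 1_{[0,1/2]}(s)\,u\,ds,\qquad J=\mathbb E|X(1)|^2 .$$

For $t<1/2$, the control $u\equiv-x/(\frac12-t)$ has cost zero. For $t\ge1/2$, every control is optimal. So the problem is open-loop solvable.

A weak closed-loop strategy on $[0,1)$ has $\Theta\in L^2(0,\frac12)$. Its terminal states from $x=1$ and $x=0$ differ by $\exp\int_0^{1/2}\Theta\,ds\ne0$. They cannot both vanish, so no such strategy is optimal.

The step that fails in [13] is the extraction of a finite subcover in the proof of Proposition 4.2, since $[t,t+\Delta_t]$ is not a neighbourhood of $t$. A related example, in which the value jumps at an interior time, appears in Zhang–Yang–Meng [17, Section 6.3]. Theorem 4.1 and Theorem 5.1(i) apply to such problems without change.
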